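# When Is the Petz-Augustin Information Classical?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Petz-Augustin capacity of a classical-quantum channel is the maximum, over input distributions, of either the Petz-Rényi information or the Petz-Augustin information. We ask whether these objective functions are also those of some classical channel with the same inputs and an arbitrarily large output alphabet. The best uniform approximation error is the same for both functions, and by a theorem of Heinävaara it vanishes for every channel with two inputs. We show that this coincidence does not survive tensor products. For every order $\alpha\in(1/2,1)$, the error for two uses of a channel vanishes only if its output states commute. For every $\alpha\in(1/2,1]$, which includes the Holevo information, the error for $k$ uses of any noncommuting channel grows linearly in $k$. Both statements fail at $\alpha=1/2$. Finally, for each fixed $\alpha\in(0,1]$, the worst-case error over channels of output dimension $d$ is $\frac12\log d+O(\log\log d)$. To leading order, this is the error of a constant guess.

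## 1 Introduction

The capacity of a classical channel is the maximum of the mutual information over input distributions. Its error exponents are governed by the analogous maxima of the Rényi and Augustin informations, which can be computed by Arimoto's algorithm [1]. For classical-quantum (CQ) channels, the corresponding quantity is the Petz-Augustin capacity [2, 3].

Chu, Tseng, and Li [4] gave first-order algorithms for this capacity. They identified the commuting case of their objective with a generalized support vector machine, and proved that its Hölder smoothness persists for noncommuting states. Lai and Cheng [5] analyzed mirror descent, and Chu and Li [6] extended Arimoto's algorithm and its convergence rate to CQ channels.

In these works the quantum objective behaves much like the classical one. Since a first-order method sees a channel only through this objective, a simple explanation suggests itself: perhaps the objective of every CQ channel is, exactly or approximately, the objective of some classical channel. We determine to what extent this is true.

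### 1.1 Problem Formulation

A CQ channel $\mathcal W$ maps $\{1,\dots,n\}$ to the set $\mathcal D_d$ of $d\times d$ density matrices. For $\alpha\in(0,1)$ and $p$ in the probability simplex $\Delta_n$, its Petz-Rényi and Petz-Augustin informations are
$$
I_\alpha^{\mathrm R}(p,\mathcal W)=\frac{\alpha}{\alpha-1}\log\operatorname{Tr}\Big(\sum_j p[j]\,\mathcal W(j)^\alpha\Big)^{1/\alpha},
$$
$$
I_\alpha^{\mathrm A}(p,\mathcal W)=\min_{Q\in\mathcal D_d}\sum_j \frac{p[j]}{\alpha-1}\log\operatorname{Tr}\big[\mathcal W(j)^\alpha Q^{1-\alpha}\big].
$$
At $\alpha=1$, both are defined to be the Holevo information $I_1(p,\mathcal W)$. A channel is *classical* if its outputs are diagonal. We define the *classical gap* of $\mathcal W$ by
$$
\delta_\alpha(\mathcal W):=\inf_{\mathcal V}\ \max_{p\in\Delta_n}\big|I_\alpha^{\mathrm R}(p,\mathcal W)-I_\alpha^{\mathrm R}(p,\mathcal V)\big|, \tag{1}
$$
where $\mathcal V$ ranges over classical channels with the same inputs and any finite output alphabet. The channel $\mathcal V$ may depend on $\alpha$, and it need not arise from a measurement of $\mathcal W$. Replacing $I^{\mathrm R}_\alpha$ by $I^{\mathrm A}_\alpha$ does not change the gap (Lemma 3.1). For the product channel $\mathcal W^{\otimes k}$, the maximum is over all distributions on $\{1,\dots,n\}^k$.

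### 1.2 Main Results

#### 1.2.1 Rigidity under Tensor Products

For a single use, noncommutativity can be invisible. Every channel with two inputs has gap zero at every order in $(0,1]$.

In Section 4, we prove that for $\alpha\in(1/2,1)$,
$$
\delta_\alpha(\mathcal W\otimes\mathcal W)=0\quad\Longleftrightarrow\quad\text{the outputs of }\mathcal W\text{ commute}.
$$
For $\alpha\in(1/2,1]$, we obtain a dichotomy. Either the outputs commute and all tensor powers have gap zero, or $\delta_\alpha(\mathcal W^{\otimes k})=\Theta(k)$ as $k\to\infty$. The constants depend on $\mathcal W$ and $\alpha$. The endpoint $\alpha=1/2$ cannot be included.

#### 1.2.2 The Worst-Case Gap

The information of a channel with output dimension $d$ lies in $[0,\log d]$, so the constant $\frac12\log d$ approximates it within $\frac12\log d$. In Section 5, we show that for each fixed $\alpha\in(0,1]$, the largest gap among such channels is $\frac12\log d+O(\log\log d)$. The lower bound uses a pure-state channel with exponentially many inputs. In terms of the number of inputs, the largest gap is $\Theta(\log n)$.

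## 2 Related Work

Holevo [7] showed that a measurement attains the Holevo information of an ensemble only if its states commute. The gap (1) allows many more classical channels, and for one use the analogous statement is false.

The closest work is that of Heinävaara [8], who proved that the real span of two Hermitian matrices in a Schatten space is isometric to a subspace of a commutative $L_p$ space. Such isometries do not exist for larger subspaces in general. At $\alpha=1$, the two-input case also follows from Frenkel's integral formula [9]. Hirche and Tomamichel [10] showed that the Rényi divergences derived from that formula are not additive. Hence the product of two matching classical channels need not match the product channel. Our rigidity theorem excludes *all* classical channels, for *every* noncommuting pair of states.

At $\alpha=1/2$, exact matching amounts to comparing completely positive matrices with completely positive semidefinite ones [11]. These cones agree up to size four [12] and differ at size five [13]. Our single-use statement, Theorem 4.1, is largely a translation of these facts and of Heinävaara's theorem. To our knowledge, Theorems 4.6 and 5.4 are new.

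Our amplification step uses the coordinate-by-coordinate argument familiar from the comparison of noisy channels [14]. Section 5 borrows the use of hypercontractivity from lower bounds for locality-sensitive hashing [15] and from separations between quantum and classical one-way communication [16, 17].

## 3 Preliminaries

This section fixes notation and reduces the question of a zero gap to the existence of a measure. Lemmas 3.1 and 3.2 are proved in Appendix A.

### 3.1 Notations

Logarithms are natural, $\odot$ is the coordinate-wise product, and $D(\cdot\|\cdot)$ is the relative entropy. We write $r=1/\alpha$, $A_j=\mathcal W(j)^\alpha$, and $\rho_p=\sum_jp[j]\mathcal W(j)$. Let $\phi_r(t)=t^r$ for $r>1$ and $\phi_1(t)=t\log t$. For a nonnegative vector $f$, let
$$
\operatorname{Ent}_p(f)=\langle p,\phi_1(f)\rangle-\phi_1(\langle p,f\rangle).
$$
We set
$$
\begin{aligned}
G(p,\mathcal W)&=\operatorname{Tr}\Big(\sum_jp[j]A_j\Big)^r, & e_f(p)&=\langle p,f\rangle^r &&(\alpha<1),\\
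G(p,\mathcal W)&=I_1(p,\mathcal W), & e_f(p)&=\operatorname{Ent}_p(f) &&(\alpha=1).
\end{aligned}
$$
In both cases $e_f$ is homogeneous of degree $r$ in $f$, and a classical channel satisfies
$$
G(p,\mathcal V)=\sum_y e_{f_y}(p),\qquad f_y[j]=\mathcal V(y|j)^\alpha .
$$

For $\alpha<1$, $G$ is the convex objective of [4], and $I^{\mathrm R}_\alpha=-(\log G)/(r-1)$. We use the standard bounds
$$
\max\Big\{\sum_jp[j]^r,\ d^{1-r}\Big\}\le G(p,\mathcal W)\le1. \tag{2}
$$

Deleting inputs cannot increase the gap. In particular, $\delta_\alpha(\mathcal W^{\otimes k})$ is nondecreasing in $k$.

### 3.2 The Two Informations

**Lemma 3.1.** For $\alpha\in(0,1]$ and any two channels $\mathcal W,\mathcal V$ with the same inputs,
$$
\sup_p|I^{\mathrm R}_\alpha(p,\mathcal W)-I^{\mathrm R}_\alpha(p,\mathcal V)|=\sup_p|I^{\mathrm A}_\alpha(p,\mathcal W)-I^{\mathrm A}_\alpha(p,\mathcal V)|.
$$

### 3.3 Classical Twins

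Let $\mathcal M$ be the set of finite measures $\mu$ on $\Delta_n$ with $\int f[j]^r\,d\mu(f)=1$ for every $j$. Such a measure describes a classical channel whose output $f$ has law $f[j]^r\,d\mu(f)$ on input $j$. Put $G_\mu(p)=\int e_f(p)\,d\mu(f)$. We call $\mu\in\mathcal M$ a *twin* of $\mathcal W$ if $G_\mu=G(\cdot,\mathcal W)$.

**Lemma 3.2.** Let $\alpha\in(0,1]$. The set $\{G_\mu:\mu\in\mathcal M\}$ is convex and compact in the uniform norm, and it is the closure of $\{G(\cdot,\mathcal V):\mathcal V\text{ classical}\}$. Consequently, $\delta_\alpha(\mathcal W)=0$ if and only if $\mathcal W$ has a twin.

### 3.4 Hypercontractivity

Norms of functions on $\{\pm1\}^d$ refer to the uniform distribution. For $\tau\in[-1,1]$, let $T_\tau f(x)=\mathbb E f(x\odot\epsilon)$, where $\epsilon$ has independent $\pm1$ coordinates of mean $\tau$.

**Lemma 3.3** ([18, Chapters 9 and 10])**.** If $1\le q\le q'$ and $\tau^2(q'-1)\le q-1$, then $\|T_\tau f\|_{q'}\le\|f\|_q$.

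The Fourier expansion then gives, for $|\tau'|\le\tau\le1$,
$$
\mathbb E[f\,T_{\tau'}f]\le\|T_{\sqrt\tau}f\|_2^2\le\|f\|_{1+\tau}^2. \tag{3}
$$

## 4 Approximating a Channel and Its Tensor Powers

This section first treats a single use of a channel. It then shows that some tensor power of a noncommuting channel has no twin when $\alpha\in(1/2,1]$, and amplifies this to a linear gap. The proofs are in Appendices B and C.

### 4.1 One Use

**Theorem 4.1.** Let $\alpha\in(0,1]$. For $\alpha\ne1/2$, all channels with $n$ inputs have gap zero if and only if $n\le2$. For $\alpha=1/2$, this holds if and only if $n\le4$.

### 4.2 Several Uses

For $M$ positive definite and $N$ Hermitian, define the normalized second derivative
$$
\gamma(M,N):=\frac1{\phi_r''(1)}\,\frac{d^2}{ds^2}\operatorname{Tr}\phi_r(M+sN)\Big|_{s=0}.
$$
It is multiplicative under tensor products of commuting pairs. For noncommuting pairs, it fails to be so in a fixed direction.

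**Lemma 4.2.** If $\alpha\in(1/2,1]$ and $MN\ne NM$, then $\gamma(M\otimes M,N\otimes N)>\gamma(M,N)^2$.

The next lemma is the key step. A twin of $\mathcal W\otimes\mathcal W$ would contain a random variable whose second moment is a negative multiple of the difference in Lemma 4.2.

**Lemma 4.3.** If $\alpha\in(1/2,1)$ and the outputs of $\mathcal W$ do not all commute, then $\delta_\alpha(\mathcal W\otimes\mathcal W)>0$.

That multiple vanishes at $\alpha=1$, so the Holevo information needs a different argument. There, Lemma 4.2 forces a twin to violate a law of large numbers that the quantum Stein lemma requires.

**Lemma 4.4.** If the outputs of $\mathcal W$ do not all commute, then $\delta_1(\mathcal W^{\otimes k})>0$ for some $k$.

Finally, any positive gap is amplified by tensor products.

**Lemma 4.5.** If $\alpha\in(0,1]$ and $\delta_\alpha(\mathcal W)>0$, then there is $c>0$ such that $\delta_\alpha(\mathcal W^{\otimes k})\ge ck$ for all $k\ge1$.

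Applying Lemma 4.5 to the tensor power supplied by Lemma 4.3 or 4.4, and using monotonicity in $k$, gives the main result of this section.

**Theorem 4.6.** Let $\alpha\in(1/2,1]$, and let $\mathcal W$ be a CQ channel with $n$ inputs. If its outputs commute, then $\delta_\alpha(\mathcal W^{\otimes k})=0$ for all $k$. Otherwise, there are $c>0$ and $k_0$, depending on $\mathcal W$ and $\alpha$, such that
$$
ck\le\delta_\alpha(\mathcal W^{\otimes k})\le k\log n\qquad\text{for all }k\ge k_0 .
$$
For $\alpha<1$, one can take $k_0=2$.

**Remark 4.7.** The theorem fails at $\alpha=1/2$. There, $G(p,\mathcal W)=p^\top Kp$ with $K_{jl}=\operatorname{Tr}[A_jA_l]$, and the matrix of $\mathcal W^{\otimes k}$ is $K^{\otimes k}$. Products of twins are therefore twins. By Theorem 4.1, all tensor powers of every channel with at most four inputs have gap zero.

By Theorem 4.1, at every order some five-input channel has a positive gap. Taking its $\lfloor\log_5n\rfloor$-th power in Lemma 4.5, and repeating inputs if necessary, gives the following.

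**Corollary 4.8.** For each fixed $\alpha\in(0,1]$, the supremum of $\delta_\alpha$ over channels with $n$ inputs is $\Theta(\log n)$ as $n\to\infty$.

## 5 Approximating the Worst-Case Channel

This section determines the largest gap at output dimension $d$ to leading order. We give two lower bounds and then a matching classical channel. The lemmas are proved in Appendix D.

### 5.1 Lower Bounds

Let $d\ge4$ be a power of two, and consider the pure-state channel
$$
\mathcal H(x)=xx^\top/d,\qquad x\in\{\pm1\}^d .
$$
We exhibit input distributions whose informations are far apart for $\mathcal H$, but cannot be far apart in the same direction for any classical channel.

First let $\alpha<1$ and $\tau^2=\alpha/\log d$. Let $u$ be uniform on the cube, and let $p_z$ be the law of $z\odot\epsilon$, with $\epsilon$ as in Section 3.4.

**Lemma 5.1.** For every classical channel $\mathcal V$ on $\{\pm1\}^d$, there is $z$ with
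$$
I^{\mathrm R}_\alpha(p_z,\mathcal V)\ge(1-1/\log d)\,I^{\mathrm R}_\alpha(u,\mathcal V).
$$

For $\mathcal H$, the average outputs under $u$ and $p_z$ are $I/d$ and $\tau^2\mathcal H(z)+(1-\tau^2)I/d$. The corresponding informations are $\log d$ and at most $(1-\alpha)^{-1}\log\tau^{-2}$. Hence
$$
2\delta_\alpha(\mathcal H)\ge\log d-1-\frac1{1-\alpha}\log\frac{\log d}{\alpha}. \tag{4}
$$

This bound degenerates as $\alpha\to1$, so for the Holevo information we use two other distributions. Let $m=\lceil2(\log d)^2\log(2d)\rceil$. Choose $z\in\{\pm1\}^d$ and a map $\pi:\{1,\dots,d\}\to\{1,\dots,m\}$ uniformly and independently.

- Let $p^{\mathrm{bas}}$ be uniform on the $d$ vectors $z\odot h$, where $h$ runs over the rows of a fixed Hadamard matrix.
- Let $p^{\mathrm{sub}}$ be the law of $z\odot(s[\pi(1)],\dots,s[\pi(d)])$, where $s$ is uniform on $\{\pm1\}^m$.

**Lemma 5.2.** For every classical channel $\mathcal V$ on $\{\pm1\}^d$,
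$$
\mathbb E\,I_1(p^{\mathrm{bas}},\mathcal V)\le\mathbb E\,I_1(p^{\mathrm{sub}},\mathcal V)+5 .
$$

The support of $p^{\mathrm{bas}}$ is an orthogonal basis, while that of $p^{\mathrm{sub}}$ spans at most $m$ dimensions. Their informations for $\mathcal H$ are thus $\log d$ and at most $\log m$. Hence
$$
2\delta_1(\mathcal H)\ge\log d-\log m-5. \tag{5}
$$

### 5.2 Upper Bound

A classical channel cannot output the constant guess, because its information vanishes on point masses. Random hashing serves as a substitute.

**Lemma 5.3.** For $\alpha\in(0,1]$, every channel $\mathcal W$ of output dimension $d$ satisfies $\delta_\alpha(\mathcal W)\le\frac12\log d+C_\alpha$, where $C_\alpha$ depends only on $\alpha$.

For general $d$, we apply (4) and (5) in the largest power-of-two dimension not exceeding $d$. Together with Lemma 5.3, this proves the following.

**Theorem 5.4.** Fix $\alpha\in(0,1]$. As $d\to\infty$,
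$$
\tfrac12\log d-O_\alpha(\log\log d)\ \le\ \sup_{\mathcal W}\delta_\alpha(\mathcal W)\ \le\ \tfrac12\log d+O_\alpha(1),
$$
where the supremum is over CQ channels of output dimension $d$ with any finite number of inputs.

## 6 Remarks

Our results concern approximation of the whole objective function. They do not imply that the capacity itself is hard to compute.

Two questions remain open. First, Lemma 4.4 gives no bound on the number of uses needed at $\alpha=1$. Second, we do not know for which $\alpha<1/2$ the dichotomy holds. It fails at $\alpha=1/3$: for two inputs, cyclicity makes $\operatorname{Tr}[A_iA_jA_l]$ symmetric in its indices, so it equals the third-moment tensor of a twin, and products of twins are again twins.

## Appendix A. Proofs for Section 3

**Proof of Lemma 3.1.** Assume $\alpha<1$. The lemma follows from two variational identities, whose penalty term does not depend on the channel:
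$$
I^{\mathrm R}_\alpha(q)=\min_p\Big[I^{\mathrm A}_\alpha(p)+\frac{D(p\|q)}{1-\alpha}\Big],\qquad
I^{\mathrm A}_\alpha(p)=\max_q\Big[I^{\mathrm R}_\alpha(q)-\frac{D(p\|q)}{1-\alpha}\Big].
$$
Such identities are known; see [19]. We include a proof.

Put $t_j(Q)=\operatorname{Tr}[A_jQ^{1-\alpha}]$, which is concave in $Q$. The quantum Sibson identity [20] states that
$$
I^{\mathrm R}_\alpha(q)=\min_Q\frac1{\alpha-1}\log\sum_jq[j]t_j(Q).
$$
The Gibbs variational principle gives the first identity, and hence "$\ge$" in the second.

For the reverse inequality, let $Q$ maximize $\sum_jp[j]\log t_j(Q)$, with all sums restricted to the support of $p$. Concavity and first-order optimality give $\sum_jp[j]t_j(Q')/t_j(Q)\le1$ for every state $Q'$. Set $q[j]=p[j]/(Zt_j(Q))$, where $Z$ normalizes $q$. Then
$$
I^{\mathrm R}_\alpha(q)=\frac{\log Z}{1-\alpha},\qquad D(p\|q)=\log Z+\sum_jp[j]\log t_j(Q),
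$$
so this $q$ attains equality. ∎

**Proof of Lemma 3.2.** Since $\sum_jf[j]^r\ge n^{1-r}$ on $\Delta_n$, measures in $\mathcal M$ have mass at most $n^r$. Thus $\mathcal M$ is convex and weakly compact. As $e_f(p)$ is jointly continuous, the functions $G_\mu$ are equicontinuous and form a compact convex set.

Classical channels correspond to finitely supported measures in $\mathcal M$. An output $y$ with $f_y\neq0$ gives an atom of mass $\|f_y\|_1^r$ at $f_y/\|f_y\|_1$, where $\|\cdot\|_1$ is the $\ell_1$-norm. Conversely, an atom of mass $w$ at $f$ gives an output with probabilities $wf[j]^r$.

By Carathéodory's theorem, any $G_\mu$ can be matched at finitely many given points by a finitely supported measure in $\mathcal M$. Equicontinuity then gives density.

For $\alpha<1$, all the functions take values in $[n^{1-r},1]$ by (2). Uniform convergence of $G$ is therefore equivalent to uniform convergence of $I^{\mathrm R}_\alpha$. ∎

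## Appendix B. Proof of Theorem 4.1

We use the following result.

**Lemma B.1** (Heinävaara [8])**.** For Hermitian matrices $A,B$, there is a positive measure $\mu_{A,B}$ on $\mathbb R^2$ with the following property. If $g(t)/t$ is locally integrable and $\tilde g(x)=\int_0^1g(xt)\frac{1-t}{t}\,dt$, then
$$
\operatorname{Tr}\tilde g(xA+yB)=\int g(xa+yb)\,d\mu_{A,B}(a,b)\qquad\text{for all }x,y\in\mathbb R .
$$

**Two inputs.** Let $\mu'=r(r+1)\mu_{A_1,A_2}$. Taking $g(t)=\max\{-t,0\}$ shows that $a,b\ge0$ almost everywhere. Taking $g(t)=|t|^r$ gives
$$
\operatorname{Tr}(xA_1+yA_2)^r=\int(xa+yb)^r\,d\mu'\qquad(x,y\ge0).
$$
For $r=1$, we also take $g(t)=t\log|t|$, for which $\tilde g(x)=\frac12x\log|x|-\frac34x$. The linear term cancels in the Holevo information.

In either case, $G(p,\mathcal W)=\int e_{(a,b)}(p)\,d\mu'$ and $\int a^r\,d\mu'=\int b^r\,d\mu'=1$. Projecting $\mu'$ radially to $\Delta_2$ with weight $(a+b)^r$ gives a twin.

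**Three inputs, $\alpha\ne1/2$.** Let $A_1,A_2,A_3$ be the projections onto three unit vectors in $\mathbb R^2$ with pairwise inner products $-1/2$. Then $\sum_jA_j=\frac32I$ and $\operatorname{Tr}[A_1A_2A_3]=-1/8$.

If $\mu$ were a twin, rescaling would show that $\operatorname{Tr}\phi_r(\sum_jx[j]A_j)$ and $\int\phi_r(\langle x,f\rangle)\,d\mu$ differ by a linear function on the positive orthant. Apply $\partial_1\partial_2\partial_3$ at $x=(\frac23,\frac23,\frac23)$, where the matrix is $I$. This gives
$$
-\tfrac18\,\phi_r'''(1)=\phi_r'''(\tfrac23)\int f[1]f[2]f[3]\,d\mu .
$$
Since $r\ne2$, the function $\phi_r'''$ has a constant nonzero sign, so this is impossible.

**The order $\alpha=1/2$.** The matrix $K_{jl}=\operatorname{Tr}[A_jA_l]$ is positive semidefinite and entrywise nonnegative, with unit diagonal. For $n\le4$, every such matrix is a finite sum $\sum_yf_yf_y^\top$ with $f_y\ge0$ [12]. Then $\mathcal V(y|j)=f_y[j]^2$ matches $\mathcal W$ exactly.

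For $n=5$, we use the example of [13]. Let $A_j$ project onto $(\cos\frac{\pi j}5,\sin\frac{\pi j}5)$ for $j\in\mathbb Z_5$. Every $f\ge0$ satisfies Horn's inequality
$$
4\sum_jf[j]f[j+1]\le\Big(\sum_jf[j]\Big)^2 .
$$
A twin would give $K=\int ff^\top d\mu$, and hence $4\sum_jK_{j,j+1}\le\sum_{j,l}K_{jl}$. But the two sides are $20\cos^2(\pi/5)>13$ and $25/2$.

Repeating inputs extends both counterexamples to larger $n$. ∎

## Appendix C. Proofs for Section 4.2

**Proof of Lemma 4.2.** Work in an eigenbasis of $M$, with eigenvalues $\lambda_a$. Put $\sigma=r-1\in[0,1)$ and
$$
\omega_{ab}=\tfrac12\log(\lambda_a/\lambda_b),\qquad c_{ab}=|N_{ab}|^2(\lambda_a\lambda_b)^{(r-2)/2}.
$$
The Daleckii-Krein formula gives
$$
\gamma(M,N)=\sum_{a,b}|N_{ab}|^2\,\frac{\lambda_a^\sigma-\lambda_b^\sigma}{\sigma(\lambda_a-\lambda_b)}=\sum_{a,b}c_{ab}\,\frac{\sinh(\sigma\omega_{ab})}{\sigma\sinh\omega_{ab}},
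$$
where singular quotients are understood as limits. We use the classical Fourier transform (see [21])
$$
\frac{\sinh(\sigma\omega)}{\sigma\sinh\omega}=\int_{\mathbb R}e^{i\omega t}\,\frac{\sin(\pi\sigma)}{2\sigma(\cosh\pi t+\cos\pi\sigma)}\,dt .
$$
Thus the left side equals $\mathbb Ee^{i\omega T}$ for a random variable $T$ with an everywhere positive density.

Let $\psi(t)=\sum_{a,b}c_{ab}e^{i\omega_{ab}t}$. It is real by the symmetry between $a$ and $b$, and $\gamma(M,N)=\mathbb E\psi(T)$. Under tensor products, the weights $c_{ab}$ multiply and the frequencies $\omega_{ab}$ add. Hence $\gamma(M\otimes M,N\otimes N)=\mathbb E\psi(T)^2$.

If $MN\ne NM$, then $c_{ab}>0$ for some pair with $\omega_{ab}\ne0$. So $\psi$ is not constant, and $\operatorname{Var}\psi(T)>0$. ∎

In the next two proofs, we keep two inputs with noncommuting outputs, label them $\pm1$, and write $A_{\pm1}=M\pm N$. Restricting to the support of $M$, we may assume that $M$ is positive definite. Set
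$$
\gamma_1=\gamma(M,N),\qquad\gamma_2=\gamma(M\otimes M,N\otimes N).
$$
Lemma 4.2 gives $\gamma_2>\gamma_1^2$.

**Proof of Lemma 4.3.** Here $1<r<2$. Suppose that $\mathcal W\otimes\mathcal W$ has a twin $\mu$. Put $P=4^{-r}\mu$, and define the bounded functions
$$
\xi=\sum_{i,j}i\,f[i,j],\qquad\eta=\sum_{i,j}j\,f[i,j],\qquad\zeta=\sum_{i,j}ij\,f[i,j].
$$
For small $s,t,w$, evaluating the twin identity at $p[i,j]=\frac14(1+si+tj+wij)$ gives
$$
\operatorname{Tr}\big(M\otimes M+sN\otimes M+tM\otimes N+wN\otimes N\big)^r=\int(1+s\xi+t\eta+w\zeta)^r\,dP. \tag{6}
$$
Both sides are analytic near the origin. Let
$$
a=\int\zeta^2\,dP,\qquad b=\int\xi\eta\zeta\,dP,\qquad c=\int\xi^2\eta^2\,dP .
$$
We extract three equations from (6).

First, the coefficient of $w^2$ at $s=t=0$ gives $a=\gamma_2$.

Second, differentiate in $w$ and then set $w=st$. The matrix becomes $(M+sN)\otimes(M+tN)$, so
$$
\operatorname{Tr}[N(M+sN)^{r-1}]\,\operatorname{Tr}[N(M+tN)^{r-1}]=\int\zeta\,(1+s\xi+t\eta+st\zeta)^{r-1}\,dP .
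$$
Comparing the coefficients of $st$ and dividing by $r-1$ gives
$$
a+(r-2)b=(r-1)\gamma_1^2. \tag{7}
$$

Third, set $w=st$ in (6) itself. The coefficients of $s^2t^2$ on the two sides are $\binom r2^2\gamma_1^2$ and $\binom r2a+6\binom r3b+6\binom r4c$. Hence
$$
a+2(r-2)b+\tfrac12(r-2)(r-3)c=\tfrac12r(r-1)\gamma_1^2. \tag{8}
$$

Write $\kappa=\gamma_2-\gamma_1^2>0$. Solving (7) and (8) yields
$$
a=\gamma_1^2+\kappa,\qquad b=\gamma_1^2-\frac{\kappa}{r-2},\qquad c=\gamma_1^2+\frac{2\kappa}{(r-2)(r-3)} .
$$
Therefore
$$
\int(\zeta-\xi\eta)^2\,dP=a-2b+c=\frac{r-1}{r-3}\,\kappa<0,
$$
which is impossible. The claim follows from Lemma 3.2. ∎

**Proof of Lemma 4.4.** Suppose that $\mathcal W^{\otimes k}$ has a twin $\mu_k$ for every $k$. Let $u$ be uniform on $\{\pm1\}^k$, and let $\mathbb E$ refer to the probability measure $2^{-k}\mu_k$. This is the output law of the twin under $u$, and the output $f$ is the posterior distribution of the input.

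Under an input distribution $p$, the output has density $L_p=2^k\langle p,f\rangle$. The Bregman divergence of $-I_1$ is the relative entropy between average outputs [22]. Since the channel and its twin have the same function $I_1$,
$$
D(\rho_p\|\rho_q)=\mathbb E\big[L_p\log(L_p/L_q)\big]\qquad\text{whenever }q\text{ has full support}. \tag{9}
$$

*Step 1: the posterior is a product.* Let $J=(J_1,\dots,J_k)$ be a uniform input, and let $\chi$ be the Holevo information of the equiprobable states $M\pm N$. Applying (9) with $q=u$ and $p$ the law of $J$ given $J_i$ yields $I(J_i;f)=\chi$. Also $I(J;f)=k\chi$.

Hence $H(J|f)=\sum_iH(J_i|f)$, and the posterior is almost surely a product:
$$
f[x]=2^{-k}\prod_i(1+x[i]\xi_i),\qquad|\xi_i|\le1 .
$$

*Step 2: a variance stays positive.* Take $p[x]=2^{-k}(1+wx[i])$, and then $p[x]=2^{-k}(1+wx[i]x[j])$ with $i\ne j$. The densities $L_p$ are $1+w\xi_i$ and $1+w\xi_i\xi_j$. They have mean one, so $\mathbb E\xi_i=\mathbb E\xi_i\xi_j=0$.

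Expanding (9) to second order in $w$, with $q=u$, gives $\mathbb E\xi_i^2=\gamma_1$ and $\mathbb E\xi_i^2\xi_j^2=\gamma_2$. Thus $F_k=\frac1k\sum_i\xi_i^2\in[0,1]$ satisfies
$$
\mathbb E|F_k-\gamma_1|\ge\operatorname{Var}F_k\ge(1-1/k)(\gamma_2-\gamma_1^2). \tag{10}
$$

*Step 3: the log-likelihood ratio concentrates.* Fix $s\in(0,1/2]$, and let $p[x]=2^{-k}\prod_i(1+sx[i])$. Then $\rho_u=M^{\otimes k}$ and $\rho_p=(M+sN)^{\otimes k}$. Put
$$
D_s=D(M\|M+sN)>0,\qquad Z_k=-\frac1k\log L_p=-\frac1k\sum_i\log(1+s\xi_i).
$$
By (9), $\mathbb EZ_k=D_s$.

Let $\varepsilon=e^{-kD_s}$ and $q=(1-\varepsilon)p+\varepsilon u$. Again by (9),
$$
D(\rho_u\|\rho_q)=-\mathbb E\log\big((1-\varepsilon)L_p+\varepsilon\big)\le k\,\mathbb E\min\{Z_k,D_s\}+o(1).
$$
The quantum Stein lemma [23] provides tests $0\le\Pi_k\le I$ with $\operatorname{Tr}[\rho_u\Pi_k]\to1$ and $\operatorname{Tr}[\rho_p\Pi_k]\le e^{-kD_s+o(k)}$. The latter bound then holds for $\rho_q$ as well. Data processing gives
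$$
D(\rho_u\|\rho_q)\ge-\operatorname{Tr}[\rho_u\Pi_k]\log\operatorname{Tr}[\rho_q\Pi_k]-\log2\ge kD_s-o(k).
$$
Therefore $\mathbb E\min\{Z_k,D_s\}\to D_s$. Since $\mathbb EZ_k=D_s$, it follows that $\mathbb E|Z_k-D_s|\to0$.

*Step 4: contradiction.* Taylor expansion gives
$$
Z_k=-\frac sk\sum_i\xi_i+\frac{s^2}2F_k+R_k,\qquad|R_k|\le s^3 .
$$
The $\xi_i$ are centered and uncorrelated, so
$$
\frac{s^2}2\,\mathbb E|F_k-\gamma_1|\le\mathbb E|Z_k-D_s|+\frac s{\sqrt k}+2s^3 .
$$
Letting $k\to\infty$ and using (10) yields $\gamma_2-\gamma_1^2\le4s$. As $s$ is arbitrarily small, this contradicts Lemma 4.2. ∎

**Proof of Lemma 4.5.** Let $\mathcal V$ be a classical channel that approximates $\mathcal W^{\otimes k}$ with uniform error $\varepsilon$. We test it on product distributions $p_1\otimes\dots\otimes p_k$.

*The case $\alpha<1$.* Consider the convex cone of functions $G_\mu$, where $\mu$ is any finite positive measure on $\Delta_n$. It is closed, because the values of $G_\mu$ at the vertices bound the mass of $\mu$. It does not contain $G(\cdot,\mathcal W)$, because matching the values at the vertices would force $\mu\in\mathcal M$.

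By the Hahn-Banach theorem, there are finite positive measures $\nu_\pm$ on $\Delta_n$ such that
$$
\int\langle p,f\rangle^r\,d\nu_+(p)\le\int\langle p,f\rangle^r\,d\nu_-(p)\qquad\text{for all }f\ge0, \tag{11}
$$
while the numbers $\beta_\pm=\int G(p,\mathcal W)\,d\nu_\pm$ satisfy $\beta_+>\beta_-$. Taking $f$ constant in (11) shows that $\nu_-\ne0$, so $\beta_->0$.

For $f\ge0$ on $\{1,\dots,n\}^k$, fixing all factors except $p_i$ turns $\langle p_1\otimes\dots\otimes p_k,f\rangle$ into $\langle p_i,f'\rangle$ with $f'\ge0$. We may therefore apply (11) one coordinate at a time. Summing over the outputs of $\mathcal V$ gives
$$
\int G(\cdot,\mathcal V)\,d\nu_+^{\otimes k}\le\int G(\cdot,\mathcal V)\,d\nu_-^{\otimes k}.
$$
For $\mathcal W^{\otimes k}$, these integrals equal $\beta_+^k$ and $\beta_-^k$. Hence $e^{-(r-1)\varepsilon}\beta_+^k\le e^{(r-1)\varepsilon}\beta_-^k$, that is,
$$
\varepsilon\ge\frac{k\log(\beta_+/\beta_-)}{2(r-1)} .
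$$

*The case $\alpha=1$.* By Lemma 3.2 and the Hahn-Banach theorem, there is a signed measure $\nu$ on $\Delta_n$ with
$$
\beta':=\int I_1(p,\mathcal W)\,d\nu\ >\ \beta:=\sup_{\mathcal V'\text{ classical}}\int I_1(p,\mathcal V')\,d\nu .
$$
All these functions vanish at the vertices. Adding point masses there, we may assume that $\int p\,d\nu=0$. After rescaling, $\nu=\nu_+-\nu_-$ for probability measures $\nu_\pm$ with the same barycenter.

Let $J\sim p_1\otimes\dots\otimes p_k$, let $Y$ be the output of $\mathcal V$, and fix all factors except $p_i$. The chain rule gives
$$
I(J;Y)=I(J_i;Y)+I(J_{-i};Y|J_i).
$$
The first term is $I_1(p_i,\mathcal V')$ for a classical channel $\mathcal V'$, and the second is linear in $p_i$. Changing the law of $p_i$ from $\nu_-$ to $\nu_+$ thus increases the mean of $I(J;Y)$ by at most $\beta$.

Changing all $k$ laws increases it by at most $k\beta$. For $\mathcal W^{\otimes k}$, the increase is exactly $k\beta'$. Hence $\varepsilon\ge k(\beta'-\beta)/2$. ∎

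## Appendix D. Proofs for Section 5

**Proof of Lemma 5.1.** Put $q=1+\tau^2(r-1)$ and $\theta=r\tau^2/q$. Then $1/q=(1-\theta)+\theta/r$ and $\theta\le1/\log d$. The functions $f_y=\mathcal V(y|\cdot)^\alpha$ satisfy $\sum_y\|f_y\|_r^r=1$. For uniform $z$, Lemma 3.3 and two applications of Hölder's inequality give
$$
\mathbb E\,G(p_z,\mathcal V)=\sum_y\|T_\tau f_y\|_r^r\le\sum_y\|f_y\|_q^r\le\sum_y\|f_y\|_1^{r(1-\theta)}\|f_y\|_r^{r\theta}\le G(u,\mathcal V)^{1-\theta}.
$$
Choose $z$ for which $G(p_z,\mathcal V)$ is at most its mean, and take logarithms. ∎

**Proof of Lemma 5.2.** We have $I_1(p,\mathcal V)=\sum_y\operatorname{Ent}_p(\mathcal V(y|\cdot))$. By homogeneity, it suffices to prove
$$
\mathbb E\operatorname{Ent}_{p^{\mathrm{bas}}}(f)\le\mathbb E\operatorname{Ent}_{p^{\mathrm{sub}}}(f)+5
$$
for every $f\ge0$ with mean one on the cube. Put $g=\min\{f,d\}$ and $\Lambda=\mathbb E[f\log g]$. Terms with $f=0$ are omitted throughout.

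*Step 1: the basis.* Let $X\sim p^{\mathrm{bas}}$ and $\bar f=\langle p^{\mathrm{bas}},f\rangle$. Unconditionally, $X$ is uniform. Since $\bar f\ge f(X)/d$,
$$
\log\frac{f(X)}{\bar f}\le\log g(X)+\max\{-\log\bar f,0\}.
$$
Multiplying by $f(X)$, taking expectations, and using $-t\log t\le1/e$ gives
$$
\mathbb E\operatorname{Ent}_{p^{\mathrm{bas}}}(f)\le\Lambda+1/e. \tag{12}
$$

*Step 2: two samples from the subspace.* Given $(z,\pi)$, draw $X,X'$ independently from $p^{\mathrm{sub}}$, using sign vectors $s,s'$. Conditionally on $s\odot s'$, the vector $X$ is uniform, and $X\odot X'$ is independent of it with independent coordinates. Their common mean is the average $\bar s$ of the coordinates of $s\odot s'$.

Put $\tau=1/\log d$. By Hoeffding's inequality, $\Pr[|\bar s|>\tau]\le2e^{-m\tau^2/2}\le1/d$. We use (3) when $|\bar s|\le\tau$ and the Cauchy-Schwarz inequality otherwise. For every function $h$, this gives
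$$
\mathbb E[h(X)h(X')]\le\|h\|_{1+\tau}^2+\|h\|_2^2/d. \tag{13}
$$
Since $g\le d$, $\mathbb Eg\le1$, and $d^\tau=e$, it follows that $\mathbb E[g(X)g(X')]\le e^2+1$.

If a set $S$ has measure $v\le1/d$, then (13) also gives
$$
\Pr[X,X'\in S]\le v^{2/(1+\tau)}+v/d\le(e^2+1)\,v/d .
$$
Apply this to $S_t=\{f>\max\{t,d\}\}$, whose measures are at most $1/d$ and integrate over $t\ge0$ to at most one. Splitting according to whether $f(X')\le d$, we obtain
$$
\begin{aligned}
\mathbb E\big[g(X)f(X')\mathbf 1_{\{f(X')\le f(X)\}}\big]
&\le\mathbb E[g(X)g(X')]+d\int_0^\infty\Pr[X,X'\in S_t]\,dt\\
&\le2(e^2+1)<17 .
\end{aligned}\tag{14}
$$

*Step 3: the subspace.* For positive numbers $a_i$ with partial sums $\Sigma_i$ and total $\Sigma$,
$$
\phi_1(\Sigma)-\Sigma=\int_0^\Sigma\log t\,dt\le\sum_ia_i\log\Sigma_i .
$$
Apply this to the positive numbers $p^{\mathrm{sub}}[x]f(x)$, ordered by increasing $f(x)$. With
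$$
U=\sum_{x'}p^{\mathrm{sub}}[x']f(x')\mathbf 1_{\{f(x')\le f(X)\}},
$$
we get $\mathbb E\phi_1(\langle p^{\mathrm{sub}},f\rangle)\le1+\mathbb E[f(X)\log U]$.

Now use Jensen's inequality under the probability measure with density $f(X)$, followed by (14):
$$
\mathbb E\Big[f(X)\log\frac{g(X)U}{f(X)}\Big]\le\log\mathbb E[g(X)U]\le\log17 .
$$
Consequently,
$$
\mathbb E\operatorname{Ent}_{p^{\mathrm{sub}}}(f)=\mathbb E\phi_1(f)-\mathbb E\phi_1(\langle p^{\mathrm{sub}},f\rangle)\ge\Lambda-1-\log17 .
$$
Together with (12), this proves the lemma, since $1/e+1+\log17<5$. ∎

**Proof of Lemma 5.3.** Let $\ell=\lceil\sqrt d\rceil$. On input $j$, let $\mathcal V$ draw a uniformly random map $h:\{1,\dots,n\}\to\{1,\dots,\ell\}$ and output $(h,h(j))$. Then $I^{\mathrm R}_\alpha(p,\mathcal V)\le\log\ell$, which bounds the error in one direction.

For $\alpha<1$, we have $G(p,\mathcal V)=\sum_b\mathbb E\big(\sum_jp[j]\mathbf 1_{\{h(j)=b\}}\big)^r$. Rosenthal's inequality [24] states that independent nonnegative variables satisfy
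$$
\mathbb E\Big(\sum_jZ_j\Big)^r\le2^{r^2}\max\Big\{\sum_j\mathbb EZ_j^r,\ \Big(\sum_j\mathbb EZ_j\Big)^r\Big\}.
$$
With (2), this gives
$$
G(p,\mathcal V)\le2^{r^2}\max\Big\{\sum_jp[j]^r,\ \ell^{1-r}\Big\}\le2^{r^2}(d/\ell)^{r-1}G(p,\mathcal W).
$$
Hence $I^{\mathrm R}_\alpha(p,\mathcal W)-I^{\mathrm R}_\alpha(p,\mathcal V)\le\log(d/\ell)+\frac{r^2}{r-1}\log2$.

For $\alpha=1$, Jensen's inequality gives
$$
I_1(p,\mathcal V)\ge-\sum_jp[j]\log\big(p[j]+1/\ell\big)\ge\sum_jp[j]\log\min\{1/p[j],\ell\}-\log2 .
$$
The state $Q=(\rho_p+I/d)/2$ satisfies $\mathcal W(j)\le2\min\{1/p[j],d\}\,Q$. Therefore
$$
I_1(p,\mathcal W)\le\sum_jp[j]D(\mathcal W(j)\|Q)\le\sum_jp[j]\log\min\{1/p[j],d\}+\log2 .
$$
Thus $I_1(p,\mathcal W)-I_1(p,\mathcal V)\le\log(d/\ell)+2\log2$. Since $\sqrt d\le\ell\le2\sqrt d$, the lemma follows. ∎
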